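\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\sS}{\mathsf S}
\newcommand{\bn}{\mathbf n}
\newcommand{\jt}{\langle\tau\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

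\begin{document}
\title[The limits of stabilization by memory]{The limits of stabilization by memory for a biharmonic Schr\"odinger equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the clamped biharmonic Schr\"odinger equation on a smooth bounded domain of $\R^n$, damped only by a memory term acting through $(-\Delta)^j$, $j\in\{0,1,2\}$. Polynomial decay is known for a class of smooth convex kernels. We determine how much can be gained when the kernel may be any real continuous positive definite function, chosen according to the domain. Exponential stabilization is possible on every domain if and only if $n<2j$. The best H\"older exponent that can then be guaranteed for the kernel is $(2j-n)/4$. If $n\ge 2j$, then on almost every ellipsoid the solution operator has norm one at all times, for every such kernel. For data in $H^4\cap H^2_0$ with zero past, the $L^2$ decay rate $t^{-1/\theta}$ can be achieved on every domain when $\theta>\theta_*:=\max\{0,\min\{(n-2j)/8,\,1-j/2\}\}$. On almost every ellipsoid it cannot be achieved when $0<\theta<\theta_*$.
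\end{abstract}
\maketitle

\section{Introduction}

\subsection{Problem setting}
The fourth-order Schr\"odinger equation with mixed dispersion is a standard model in optics. Capistrano-Filho, de Jesus and Gonzalez Martinez \cite{CJG} proposed to stabilize its linear part by memory alone:
\begin{equation}\label{eq}
\begin{cases}
i\partial_ty+\Delta y-\Delta^2y+(-1)^ji\displaystyle\int_0^\infty f(s)\Delta^jy(x,t-s)\,ds=0,& x\in\Omega,\ t>0,\\
y=\nabla y=0,&x\in\Gamma,\ t>0,\\
y(x,-t)=y_0(x,t),&x\in\Omega,\ t\ge0.
\end{cases}
\end{equation}
Throughout, $j\in\{0,1,2\}$ and $\Omega\subset\R^n$ is a bounded domain with smooth boundary $\Gamma$. The kernels of \cite{CJG} are of class $C^2$, convex, and decrease to zero. Let $D$ be the identity, $\nabla$ or $\Delta$, according as $j=0,1,2$, and put $g=-f'$. The energy used there is
\begin{equation}\label{energy}
E(t)=\frac12\Big(\|y(t)\|^2+\int_0^\infty g(s)\|D\eta^t(s)\|^2ds\Big),\qquad \eta^t(s)=\int_{t-s}^ty(t')\,dt'.
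\end{equation}
In the most favourable case, which includes $f(s)=e^{-s}$, it is shown in \cite{CJG} that $E(t)=O(t^{-N})$. The data must lie in the domain of the power $2N$ of the generator if $j=0$, and of the power $2N+2$ if $j=1,2$. The authors note that they were unable to obtain exponential decay.

Since the memory serves as a feedback, it is natural to look for the best kernel. We keep only the continuity of $f$ and the property that makes the memory dissipative.

\begin{assumption}\label{pass}
The kernel is \emph{passive}: there is a finite, even, nonnegative measure $\mu$ on $\R$ such that $f(s)=\int e^{-i\omega s}d\mu(\omega)$ for $s\ge0$.
\end{assumption}

By Bochner's theorem, this says that $f(|s|)$ is real, continuous and positive definite. By P\'olya's criterion, all the kernels of \cite{CJG} are passive.

\begin{problem}\label{p1}
Can a passive kernel stabilize \eqref{eq} exponentially? How regular can it be?
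\end{problem}

\begin{problem}\label{p2}
When exponential decay is impossible, what is the best polynomial rate over all passive kernels?
\end{problem}

\subsection{Historical background}
The history variable in \eqref{energy} goes back to Dafermos \cite{Daf}. Cavalcanti, Domingos Cavalcanti, Guesmia and Sep\'ulveda \cite{CDGS} used it to prove polynomial decay for second-order Schr\"odinger equations with memory, and \cite{CJG} treats the biharmonic case. Both works give upper bounds for convex kernels, with exponents that do not depend on the dimension.

Sharp results are available for equations of second order in time. Mu\~noz Rivera and Naso \cite{MN} found the optimal polynomial rate for a class of weakly dissipative memories. Dell'Oro, Laeng and Pata \cite{DLP} obtained lower bounds in terms of the singularity of a monotone kernel at the origin. More recently, Bomisso \cite{Bom} proved two-sided estimates in terms of the tail of the kernel and the past history. Nonmonotone positive definite kernels were considered, for hyperbolic equations, by Cannarsa and Sforza \cite{CS}. In these works the kernel is prescribed. We know of no earlier answer to Problems \ref{p1} and \ref{p2}.

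Passive memories can be realized by auxiliary oscillators; a general theory is due to Figotin and Schenker \cite{FS}, and we use this idea throughout. Limits that hold for all passive devices are familiar in circuit theory as Bode--Fano bounds (see \cite{Chu} for a recent instance). Our obstruction is in the same spirit.

\subsection{Notations}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for Hilbert norms and complex inner products, and $\jt=1+|\tau|$. Positive constants $c,C$ may change from line to line. For $0<\alpha<1$, $C^\alpha$ is the class of bounded, uniformly $\alpha$-H\"older functions on $[0,\infty)$. Set
\[
\beta=j/2,\qquad V=H^2_0(\Omega),\qquad A=\Delta^2-\Delta,\qquad \dom A=H^4(\Omega)\cap V.
\]
The operator $A$ is positive and self-adjoint in $L^2(\Omega)$, and its form domain is $V$. We regard $D^*D=(-\Delta)^j$ as a map $V\to V'$. Then
\begin{equation}\label{equiv}
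c\|A^{\beta/2}y\|\le\|Dy\|\le C\|A^{\beta/2}y\|,\qquad y\in V.
\end{equation}
This is clear for $j=0,2$. For $j=1$ it follows from $[H^2_0,L^2]_{1/2}=H^1_0$ \cite[Ch.~1, Thm.~11.6]{LM}.

A \emph{realization} of $f$ is a finite measure space $(Z,\nu)$ with a measurable function $w$ such that $\im w\le0$ and $f(s)=\int e^{-iws}d\nu$. Assumption \ref{pass} provides one with $w$ real. On $L^2(\Omega)\times L^2(\nu;L^2(\Omega))$, where the second component is vector valued if $j=1$, define
\[
\cL(y,z)=\Big(Ay+D^*\!\int z\,d\nu,\ wz+Dy\Big).
\]
Its domain consists of the pairs with $y\in V$ whose image lies in the same space. Solutions of \eqref{eq} are the first components of orbits of the contraction semigroup $e^{-it\cL}$; see Appendix \ref{app}. If $\zeta$ is at positive distance from the range of $w$, put
\[
m(\zeta)=\int\frac{d\nu}{w-\zeta},\qquad T(\zeta)=A-\zeta-m(\zeta)D^*D.
\]
The equation $(\cL-\zeta)(y,z)=(u,v)$ is then equivalent to
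\begin{equation}\label{schur}
T(\zeta)y=u-D^*\!\int\frac{v\,d\nu}{w-\zeta},\qquad z=\frac{v-Dy}{w-\zeta}.
\end{equation}

Let $S(t)\phi$ be the solution with $y(0)=\phi$ and $y=0$ for $t<0$. Then $\|S(t)\|\le1$ on $L^2(\Omega)$. We say that $f$ \emph{has loss} $\theta\ge0$ if, for all $t>0$,
\[
\|S(t)\phi\|\le Ce^{-ct}\|\phi\|\quad(\theta=0),\qquad\quad \|S(t)\phi\|\le Ct^{-1/\theta}\|A\phi\|\quad(\theta>0).
\]
A kernel with loss $\theta$ also has every larger loss.

The letter $\Lambda$ ranges over $\{1,2,4,\dots\}$. Let $N_\theta(\Lambda)$ be the largest number of points of $\spec A\cap[\Lambda,2\Lambda)$ with mutual distances at least $\Lambda^{-\theta}$, and put
\[
\Sigma_\theta=\sum_\Lambda\Lambda^{-\beta-2\theta}N_\theta(\Lambda).
\]
Finally, ``almost every ellipsoid'' means $\Omega_a=\{\sum x_i^2/a_i^2<1\}$ for Lebesgue almost every $a\in(0,\infty)^n$.

\subsection{Main results}
Our answer to Problems \ref{p1} and \ref{p2} is the following.

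\begin{theorem}\label{main}
Let $n\ge1$, $j\in\{0,1,2\}$, and
\[
\theta_*=\max\Big\{0,\ \min\Big\{\frac{n-2j}{8},\,1-\frac j2\Big\}\Big\}.
\]
\begin{itemize}
\item[(a)] For every $\Omega$ and every $\theta>\theta_*$, some passive kernel has loss $\theta$. If $n<2j$, then for every $\Omega$ some passive kernel of class $C^{(2j-n)/4}$ has loss $0$.
\item[(b)] The following hold on almost every ellipsoid. No passive kernel has a loss $\theta<\theta_*$. If $n\ge2j$, then $\|S(t)\|=1$ for all $t\ge0$ and all passive kernels. If $n<2j$, the same is true for all passive kernels of class $C^\alpha$ with $\alpha>(2j-n)/4$.
\end{itemize}
\end{theorem}

It rests on a criterion that is exact on each individual domain.

\begin{theorem}\label{crit}
Fix $\Omega$ and $j$.
\begin{itemize}
\item[(a)] Let $\theta=0$ or $0<\theta<1-\beta$. A passive kernel with loss $\theta$ exists if and only if $\Sigma_\theta<\infty$.
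\item[(b)] If $\Sigma_0=\infty$, then $\|S(t)\|=1$ for all $t\ge0$ and all passive kernels.
\item[(c)] If $\Sigma_0<\infty$, there is a passive $\psi$ such that, for every $\varepsilon>0$, the passive kernel
\begin{equation}\label{ripple}
f(s)=e^{-s}\big(1+\varepsilon\psi(s)\big)
\end{equation}
has loss $0$. Moreover, the functional \eqref{energy} with the weight $g(s)=e^{-s}$ satisfies
\begin{equation}\label{Edecay}
E(t)\le C_\varepsilon e^{-c_\varepsilon t}\Big(\|y_0(0)\|^2+\int_0^\infty e^{-s}\|Dy_0(s)\|^2ds\Big)
\end{equation}
for every past with values in $H^j_0(\Omega)$ for which the right-hand side is finite.
\item[(d)] Let $0<\alpha<1$. If $N_0(\Lambda)=O(\Lambda^{\beta-\alpha})$, then (c) holds with $\psi\in C^\alpha$. Otherwise $\|S(t)\|=1$ for all $t\ge0$ and all passive kernels of class $C^\alpha$.
\end{itemize}
\end{theorem}

\begin{remark}
We record some consequences and limitations.
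\begin{itemize}
\item[i.] The kernels of \cite{CJG} are Lipschitz, and $N_0(\Lambda)\ge c\Lambda^{1/4}$ for large $\Lambda$ on every domain (Lemma \ref{count}). By Theorem \ref{crit}(d) with $\alpha>3/4$, all these kernels give $\|S(t)\|=1$. So uniform exponential decay is false in that class. Yet, when $n<2j$, it is produced by the arbitrarily small relative perturbation \eqref{ripple} of $e^{-s}$, which is positive for small $\varepsilon$.
\item[ii.] The shape of the domain matters. For $j=2$, a ball of any dimension is exponentially stabilized by a kernel of class $C^{1/2}$, by Lemma \ref{count} and Theorem \ref{crit}(d). For $n\ge4$, almost no ellipsoid is exponentially stabilized by any passive kernel.
\item[iii.] For $j=0$ and data in $\dom A$, the supremum of the decay exponents of $\|y(t)\|$ that can be achieved on all domains of $\R^n$ is $\max\{8/n,1\}$.
\item[iv.] The kernels are allowed to depend on $\Omega$ and are not required to be monotone. The polynomial statements concern the $L^2$ norm of solutions with zero past. Theorem \ref{main} makes no assertion about the endpoint $\theta=\theta_*$ when $\theta_*>0$.
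\end{itemize}
\end{remark}

\subsection{Novelty and structure of the work}
The idea is to view $f(0)=\mu(\R)$ as a finite budget. Damping a cluster of eigenvalues near $\Lambda$ at rate $\gamma$ costs a mass of order $\gamma^2\Lambda^{-\beta}$, however many eigenvalues the cluster contains. With $\gamma=\Lambda^{-\theta}$, the total cost is $\Sigma_\theta$.

Two difficulties arise. First, the memory also shifts the frequencies, through the Hilbert transform of $\mu$, and $D^*D$ need not commute with $A$. We control the shift by a weak-type inequality in the lower bound, and by measures with bounded Cauchy transform in the construction. Second, Weyl's law does not exclude heavy clustering, as the ball shows. For $j=2$ and $n=4$ we must separate eigenvalues of a clamped problem at the scale of their mean spacing. We do so with quasimodes on ellipsoids and an average over the semi-axes.

Section \ref{aux} contains the obstruction and the construction. Theorem \ref{crit} is proved in Section \ref{scrit}, and Theorem \ref{main} in Section \ref{smain}. Appendix \ref{app} covers well-posedness.

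\section{Auxiliary results}\label{aux}

We begin with elementary bounds for the counting function.

\begin{lemma}\label{count}
For every $\theta\ge0$ and all large $\Lambda$, we have $c\Lambda^{1/4}\le N_\theta(\Lambda)\le C\Lambda^{n/4}$. If $\Omega$ is a ball, then also $N_\theta(\Lambda)\le C\Lambda^{1/2}$.
\end{lemma}
\begin{proof}
Since $\langle Ay,y\rangle\ge\|\Delta y\|^2$, the min--max principle bounds the eigenvalues of $A$ from below by the squares of the Dirichlet eigenvalues of $-\Delta$. Weyl's law gives the first upper bound.

In a ball with $n\ge2$, apply the same comparison to the functions $u(|x|)Y(x/|x|)$, where $Y$ is a spherical harmonic of degree $l$. The eigenvalues of $A$ in this sector depend only on $l$. At most $C\Lambda^{1/4}$ of them lie below $2\Lambda$, and none does if $l>C\Lambda^{1/4}$. This gives the second upper bound.

Finally, fix $0\ne\chi\in C_c^\infty(\Omega)$. Then $\|(A-k^4-k^2)(\chi e^{ikx_1})\|\le Ck^3$ for $k\ge1$. Hence every large $\lambda$ is within $C\lambda^{3/4}$ of $\spec A$, which gives the lower bound.
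\end{proof}

We shall use norms adapted to a frequency $\tau\in\R$. With $W_\tau=1+(A/\jt)^\beta$, put
\[
|y|_\tau=\|W_\tau^{1/2}y\|,\qquad |F|^*_\tau=\|W_\tau^{-1/2}F\|.
\]
By \eqref{equiv} and duality,
\begin{equation}\label{Dnorm}
\|Dy\|\le C\jt^{\beta/2}|y|_\tau,\qquad |D^*v|_\tau^*\le C\jt^{\beta/2}\|v\|.
\end{equation}
Since $\beta\le1$, we also have
\begin{equation}\label{symb}
1+(s/\jt)^\beta\le3+|s-\tau|/\jt,\qquad s>0.
\end{equation}

The next lemma is the obstruction.

\begin{lemma}\label{nec}
Let $f$ be passive. Suppose either that $\theta=0$ and $\|S(t_0)\|<1$ for some $t_0$, or that $0<\theta<1-\beta$ and $f$ has loss $\theta$. Then, for all large $\Lambda$,
\begin{equation}\label{budget}
N_\theta(\Lambda)\le C\Lambda^{\beta+2\theta}\mu([\Lambda/2,4\Lambda]).
\end{equation}
\end{lemma}
\begin{proof}
Write $\gamma=\Lambda^{-\theta}$. There are $t_0>0$ and $\rho<1$ such that
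\begin{equation}\label{lose}
\|S(t_0/\gamma)\phi\|\le\rho
\end{equation}
for every $\Lambda$ and every normalized eigenfunction $\phi$ with eigenvalue in $[\Lambda,2\Lambda)$. For $\theta=0$ this is the hypothesis. For $\theta>0$ the left-hand side is at most $2Ct_0^{-1/\theta}$.

Use the realization $(\R,\mu)$ with $w(\omega)=\omega$, for which $\cL$ is self-adjoint. Let $m_\Lambda$ be the part of the integral $m$ taken over $[\Lambda/2,4\Lambda]$. Put $\kappa=f(0)$ if $j=2$, and $\kappa=0$ otherwise. We claim that there is $\epsilon>0$ such that, for large $\Lambda$,
\begin{equation}\label{claim}
|m_\Lambda(\tau+\kappa+i\gamma)|\ge\epsilon\gamma\Lambda^{-\beta}
\quad\text{if }\lambda\in\spec A\cap[\Lambda,2\Lambda)\text{ and }|\tau-\lambda|\le\gamma/2 .
\end{equation}

Suppose not. Then $m_\Lambda(\zeta)=o(\gamma\Lambda^{-\beta})$ along a sequence of such $(\Lambda,\lambda,\tau)$, where $\Lambda\to\infty$ and $\zeta=\tau+\kappa+i\gamma$. Outside $[\Lambda/2,4\Lambda]$ the function $\lambda/(\omega-\zeta)$ is uniformly bounded, and it tends to $-1$ for each fixed $\omega$. Dominated convergence gives $\lambda(m-m_\Lambda)(\zeta)\to-f(0)$. If $j<2$, then $1/\lambda=o(\gamma\Lambda^{-\beta})$, while $\gamma=\beta=1$ if $j=2$. In both cases
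\[
m(\zeta)=-\kappa/\lambda+o(\gamma\Lambda^{-\beta}).
\]
Put $\varsigma=\lambda-\tau-i\gamma$, so that $\gamma\le|\varsigma|\le2\gamma$, and let
\[
T_0=(1+\kappa/\lambda)A-\zeta=(1+\kappa/\lambda)(A-\lambda)+\varsigma .
\]
By \eqref{symb} and the spectral theorem, $|T_0^{-1}F|_\lambda\le C\gamma^{-1}|F|^*_\lambda$. Next,
\[
T(\zeta)-T_0=-\Big(m(\zeta)+\frac\kappa\lambda\Big)D^*D-\frac\kappa\lambda(A-D^*D).
\]
The last term is present only if $j=2$. In that case the form of $A-D^*D$ is $\|\nabla y\|^2\le\|y\|\|\Delta y\|\le C\lambda^{1/2}|y|_\lambda^2$. Together with \eqref{Dnorm}, this gives $|(T(\zeta)-T_0)y|_\lambda^*\le o(\gamma)|y|_\lambda$.

Let $\phi$ be a normalized eigenfunction for $\lambda$, and put $U=(\phi,0)$. By \eqref{schur}, the first component $y$ of $(\cL-\zeta)^{-1}U$ solves $T(\zeta)y=\phi$. The two estimates above yield $|y-T_0^{-1}\phi|_\lambda\le o(1)|y|_\lambda$. Hence $y=\phi/\varsigma+o(1/\gamma)$ in $L^2(\Omega)$. For $\widetilde U=\varsigma(\cL-\zeta)^{-1}U$, self-adjointness now gives
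\[
\langle\widetilde U,U\rangle=\varsigma\langle y,\phi\rangle\to1,\qquad
\|\widetilde U\|^2=\frac{|\varsigma|^2}{\gamma}\im\langle y,\phi\rangle\to1.
\]
Thus $\widetilde U-U\to0$, and $(\cL-\lambda-\kappa)\widetilde U=\varsigma(U-\widetilde U)=o(\gamma)$. By Duhamel's formula, $e^{-it\cL}U=e^{-it(\lambda+\kappa)}U+o(1)$ at $t=t_0/\gamma$. This contradicts \eqref{lose} and proves \eqref{claim}.

On the line $\im\zeta=\gamma$, the imaginary part of $m_\Lambda$ has $L^1$ norm $\pi\mu([\Lambda/2,4\Lambda])$. The real part is, up to sign, its Hilbert transform. Kolmogorov's weak $(1,1)$ inequality therefore gives
\[
\big|\{\tau:|m_\Lambda(\tau+\kappa+i\gamma)|\ge s\}\big|\le Cs^{-1}\mu([\Lambda/2,4\Lambda]),\qquad s>0,
\]
with an absolute constant. For $s=\epsilon\gamma\Lambda^{-\beta}$, this set has measure at least $\gamma N_\theta(\Lambda)$ by \eqref{claim}. This proves \eqref{budget}.
\end{proof}

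For the construction, one might place an atom at each cluster. Long runs of clusters would then shift the frequencies by a logarithmically large amount. The following measures avoid this. That such measures are dual to the weak $(1,1)$ inequality is a classical idea from the theory of analytic capacity (see \cite{DO}). Here an explicit formula is available.

\begin{lemma}\label{meas}
Let $0<\gamma\le1$, and let $P\subset[\Lambda,2\Lambda)$ have mutual distances at least $\gamma$. There is a nonnegative measure $\nu_\Lambda$ on $[\Lambda/2,4\Lambda]$, of mass at most $\gamma\,\#P$, such that
\[
\nu_\Lambda([\lambda,\lambda+\gamma])\ge\frac{\gamma}{16\pi}\quad(\lambda\in P),\qquad
\Big|\int\frac{d\nu_\Lambda(\omega)}{\omega-\zeta}\Big|\le5\quad(\zeta\notin\R).
\]
\end{lemma}
\begin{proof}
Put $q(\zeta)=\sum_{\lambda\in P}\gamma/(\lambda-\zeta)$ and $h=q/(1-iq)$. In the upper half-plane $\im q\ge0$, so $|h|\le1$ and $\im h\ge0$. Also $h$ is rational, and $\zeta h(\zeta)\to-\gamma\#P$ at infinity. By the Herglotz representation,
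\[
h(\zeta)=\int\frac{d\nu^0(\omega)}{\omega-\zeta},\qquad
d\nu^0=\frac1\pi\,\frac{q^2}{1+q^2}\,d\omega,\qquad \nu^0(\R)=\gamma\#P\le2\Lambda.
\]
For $\lambda\in P$, the function $q$ has no pole in $(\lambda,\lambda+\gamma/4)$, and $q'\ge16/\gamma$ there. So $|q|\ge1$ on a subset of length at least $\gamma/8$, and $\nu^0((\lambda,\lambda+\gamma/4))\ge\gamma/(16\pi)$.

Choose $0\le\chi\le1$ with Lipschitz constant $2$, supported in $[1/2,4]$ and equal to $1$ on $[1,3]$. Let $d\nu_\Lambda=\chi(\omega/\Lambda)\,d\nu^0$. For $\im\zeta>0$, its Cauchy transform differs from $\chi(\re\zeta/\Lambda)h(\zeta)$ by at most $2\nu^0(\R)/\Lambda\le4$. The case $\im\zeta<0$ follows by conjugation.
\end{proof}

We now define the kernel. Fix $\theta\ge0$ and write $\gamma_\Lambda=\Lambda^{-\theta}$.
\begin{itemize}
\item If $\theta\le1-\beta$, assume that $\Sigma_\theta<\infty$, and let $P_\Lambda$ be a set attaining the maximum in the definition of $N_\theta(\Lambda)$.
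\item If $\theta>1-\beta$, let $P_\Lambda=(\Lambda+\gamma_\Lambda\Z)\cap[\Lambda,2\Lambda)$.
\end{itemize}
In both cases $\sum\gamma_\Lambda^2\Lambda^{-\beta}\#P_\Lambda<\infty$. With the measures of Lemma \ref{meas} and any $\varepsilon>0$, set
\begin{equation}\label{kernel}
f(s)=e^{-s}+\varepsilon\sum_\Lambda\gamma_\Lambda\Lambda^{-\beta}e^{-\gamma_\Lambda s}\int\cos(\omega s)\,d\nu_\Lambda(\omega).
\end{equation}
The series converges uniformly, and its terms are products of passive kernels. So $f$ is passive. We realize it by one unit atom with $w=-i$ and, for each $\Lambda$, two copies of $[\Lambda/2,4\Lambda]$. These carry the functions $w=\pm\omega-i\gamma_\Lambda$ and the measure $\frac\varepsilon2\gamma_\Lambda\Lambda^{-\beta}\nu_\Lambda$.

\begin{lemma}\label{res}
For this realization, $\cL$ has no real spectrum, and $\|(\cL-\tau)^{-1}\|\le C\jt^\theta$ for $\tau\in\R$.
\end{lemma}
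\begin{proof}
Write $\delta=\jt^{-\theta}$. On the atom, and on the blocks with $\Lambda\notin[\jt/16,4\jt]$, we have $|w-\tau|\ge\jt/2$. The remaining blocks are bounded in number and have $\gamma_\Lambda$ comparable to $\delta$. On them we use Lemma \ref{meas} and the identity $|w-\tau|^{-2}=\gamma_\Lambda^{-1}\im\frac1{w-\tau}$. We obtain
\begin{equation}\label{mup}
|w-\tau|\ge c\delta,\qquad |m(\tau)|\le C\big(\delta\jt^{-\beta}+\jt^{-1}\big),\qquad
\int\frac{d\nu}{|w-\tau|^2}\le C\jt^{-\beta}.
\end{equation}
We claim that
\begin{equation}\label{Test}
|y|_\tau\le C\delta^{-1}|F|_\tau^*\qquad\text{if }y\in V\text{ and }T(\tau)y=F.
\end{equation}
Let $P=\bigcup P_\Lambda$, and let $R$ be a large constant.

\smallskip\noindent\textbf{Case 1.} $|\tau|>R$ and $\dist(|\tau|,P)>R\delta$.

If $\theta>1-\beta$, every $s\ge1$ is within $(s/2)^{-\theta}$ of $P$, so this case is empty for large $R$. Let $\theta\le1-\beta$. By maximality, every eigenvalue $s\ge1$ is within $(s/2)^{-\theta}$ of $P$. Hence $\dist(\tau,\spec A)\ge R\delta/2$ for large $R$. By \eqref{symb}, \eqref{Dnorm} and \eqref{mup}, and since $\jt^{\beta-1}\le\delta$,
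\[
|y|_\tau\le\frac7{R\delta}\,|F+m(\tau)D^*Dy|_\tau^*\le\frac7{R\delta}|F|_\tau^*+\frac CR|y|_\tau .
\]
Here $C$ does not depend on $R$. We fix $R$ large, and \eqref{Test} follows.

\smallskip\noindent\textbf{Case 2.} $|\tau|\le R$ or $\dist(|\tau|,P)\le R\delta$.

Now $\im m(\tau)\ge c\delta\jt^{-\beta}$. This comes from the atom in the first alternative, and from the lower bound of Lemma \ref{meas} in the second. Put $b=\jt^{-\beta/2}\|A^{\beta/2}y\|$. Since $\im\langle F,y\rangle=-\im m(\tau)\|Dy\|^2$, \eqref{equiv} gives
\[
b^2\le C\delta^{-1}|F|_\tau^*|y|_\tau .
\]
If $|\tau|\le1$, then $\|y\|\le Cb$. Otherwise, let $\Pi$ be the spectral projection of $A$ on $[0,\jt/4]$. Then $\|(1-\Pi)y\|\le Cb$. On the range of $\Pi$ we have $|A-\tau|\ge\jt/4$ and $W_\tau\le2$. Using $|m(\tau)|\le C\jt^{-\beta}$, we get
\[
\|\Pi y\|\le C|F+m(\tau)D^*Dy|_\tau^*\le C(|F|_\tau^*+b).
\]
As $|y|_\tau^2=\|y\|^2+b^2$, Young's inequality gives \eqref{Test}.

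\smallskip
Finally, let $(\cL-\tau)(y,z)=(u,v)$, and let $F$ be the right-hand side of the first equation in \eqref{schur}. By \eqref{Dnorm}, \eqref{mup} and the Cauchy--Schwarz inequality,
\[
|F|^*_\tau\le\|u\|+C\|v\|,\qquad \|z\|\le C\delta^{-1}\|v\|+C|y|_\tau .
\]
Hence $\|(y,z)\|\le C\delta^{-1}\|(u,v)\|$. The spectrum of $\cL$ lies in the closed lower half-plane. A real spectral point would be a boundary point of the spectrum, and thus an approximate eigenvalue. The last estimate excludes this.
\end{proof}

We use two standard theorems. Let $G$ generate a contraction semigroup on a Hilbert space, with no spectrum on $i\R$ and with $\|(i\tau-G)^{-1}\|\le C\jt^\theta$. If $\theta=0$, then $\|e^{tG}\|\le Ce^{-ct}$ (Gearhart--Pr\"uss \cite{Pr}). If $\theta>0$, then $\|e^{tG}G^{-1}\|\le Ct^{-1/\theta}$ (Borichev--Tomilov \cite{BT}). Since $\|\cL(\phi,0)\|\le C\|A\phi\|$, Lemma \ref{res} shows that
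\begin{equation}\label{suff}
\text{the kernel \eqref{kernel} has loss }\theta .
\end{equation}

\section{Proof of Theorem \ref{crit}}\label{scrit}

\noindent(a) and (b). Sufficiency in (a) is \eqref{suff}. The intervals $[\Lambda/2,4\Lambda]$ have bounded overlap and $\mu$ is finite. So \eqref{budget} implies $\Sigma_\theta<\infty$. This proves necessity in (a), and also (b).

\smallskip\noindent(c). For $\theta=0$, the kernel \eqref{kernel} has the form \eqref{ripple}, with
\[
\psi(s)=\sum_\Lambda\Lambda^{-\beta}\int\cos(\omega s)\,d\nu_\Lambda(\omega).
\]
Let $M^2$ be the expression in parentheses in \eqref{Edecay}. Since $\im w=-1$, the initial state \eqref{z0} has norm at most $CM$. By Lemma \ref{res}, its orbit satisfies $\|(y,z)(t)\|\le CMe^{-ct}$. Let $z_*$ be the component of $z$ on the atom. Its equation, integrated in time, reads
\[
D\int_{t'}^ty=i\big(z_*(t)-z_*(t')\big)+i\int_{t'}^tz_*,\qquad 0\le t'\le t.
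\]
Therefore $\|D\eta^t(s)\|\le CMe^{-c(t-s)}$ for $s\le t$, and $\|D\eta^t(s)\|\le CM+\|D\eta^0(s-t)\|$ for $s>t$. Young's convolution inequality gives $\int_0^\infty e^{-s}\|D\eta^0(s)\|^2ds\le4M^2$. Inserting these bounds in \eqref{energy} proves \eqref{Edecay}.

\smallskip\noindent(d). If $N_0(\Lambda)=O(\Lambda^{\beta-\alpha})$, then $\Sigma_0<\infty$ and
\[
|\psi(s)-\psi(s')|\le C\sum_\Lambda\Lambda^{-\alpha}\min\{1,\Lambda|s-s'|\}\le C|s-s'|^\alpha .
\]
Conversely, let $f\in C^\alpha$ be passive. Since $1-\frac{\sin x}x\ge\frac12$ for $|x|\ge2$,
\[
\mu(\{|\omega|\ge2/s\})\le\frac2s\int_0^s\big(f(0)-f(t)\big)\,dt\le Cs^\alpha .
\]
If $\|S(t_0)\|<1$ for some $t_0$, then \eqref{budget} and the choice $s=4/\Lambda$ give $N_0(\Lambda)=O(\Lambda^{\beta-\alpha})$.\qed

\section{Proof of Theorem \ref{main}}\label{smain}

Lemma \ref{count} and the definition of $N_\theta$ give $N_\theta(\Lambda)\le C\min\{\Lambda^{n/4},\Lambda^{1+\theta}\}$. The main task is to show that ellipsoids attain this bound.

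\begin{proposition}\label{ell}
Let $\theta\ge0$. For almost every ellipsoid in $\R^n$,
\[
\limsup_{\Lambda\to\infty}\frac{N_\theta(\Lambda)}{\min\{\Lambda^{n/4},\Lambda^{1+\theta}\}}>0.
\]
\end{proposition}

For $n=1$ this is contained in Lemma \ref{count}. Let $n\ge2$ and $d=n-1$. It suffices to work near an arbitrary point $a^0$ with $a^0_1>\dots>a^0_n$. The auxiliary letters of Sections \ref{aux} and \ref{scrit} are now free for other uses. We write $\T^d=(\R/2\pi\Z)^d$ and $[\,\cdot\,]$ for the mean over $\T^d$. The mirror map $x_n\mapsto-x_n$ is denoted by $r$.

Quasimodes attached to invariant tori are classical \cite{CdV,Laz}. So are their representation by superposed Gaussians \cite{PU} and the calculus of complex phases \cite{MS}. We need clamped boundary conditions and control of the dependence on $a$, so we give the construction in full. The final average follows the idea used for flat tori by Sarnak \cite{Sar} and VanderKam \cite{VdK}.

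\subsection{Invariant tori near the shortest axis}

\begin{lemma}\label{tori}
There are a ball $B$ centred at $a^0$, an open convex cone $\mathcal C\subset\R^n\setminus\{0\}$, and a smooth function $K(I,a)>0$ on $\mathcal C\times B$, homogeneous of degree one in $I$, with the following properties. To each $(I,a)$ correspond a vector $\omega\in\R^d$ and a family of chords of $\Omega_a$, indexed by $\varphi\in\T^d$. The chords are close to the shortest axis, with lower endpoint $X(\varphi)$, unit direction $\Theta(\varphi)$ and length $\ell(\varphi)$. These objects, and $K/|I|$, are smooth in $(I/|I|,a)$ near the closure of the parameter set. Moreover:
\begin{itemize}
\item[(i)] The upper endpoint is $rX(\varphi+\omega)$. At $X(\varphi+\omega)$, the vectors $r\Theta(\varphi)$ and $\Theta(\varphi+\omega)$ have equal tangential parts and opposite normal parts.
\item[(ii)] Let $\xi$ be the tangential part of $\Theta$ at $X$. Then $(X,\xi)$ embeds $\T^d$ in $T^*\Gamma$, and $\xi\cdot dX=d\sS$ for a function $\sS$ on $\R^d$.
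\item[(iii)] If $I\in\Z^n$, then $e^{iK\sS}$ is periodic, and $e^{iK(\sS+\ell)(\varphi)}=e^{iK\sS(\varphi+\omega)}$.
\item[(iv)] $\nabla_IK=(\omega,2\pi)/[\ell]$. The matrix $(\partial_{a_i}\partial_{I_l}K)$ stays within $\frac12\|M^{-1}\|^{-1}$ of a fixed invertible matrix $M$.
\end{itemize}
\end{lemma}
\begin{proof}
The billiard map is symplectic on the space of oriented lines \cite{Tab}. For the line through $x$ with unit direction $v$, the functions
\[
F_i=v_i^2+\sum_{l\ne i}\frac{(x_iv_l-x_lv_i)^2}{a_i^2-a_l^2}
\]
are in involution and are preserved by reflection in $\partial\Omega_a$ \cite{MV}. They are also preserved by $r$.

Describe an upward line near the shortest axis by its point $(q,0)$ and its direction $(p,\sqrt{1-|p|^2})$. These are symplectic coordinates. Let $\mathcal B$ be reflection at the upper endpoint, followed by $r$. It is a symplectic map that fixes $(0,0)$ and preserves
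\[
F_i=p_i^2+\frac{q_i^2}{a_i^2-a_n^2}+O(|(q,p)|^4),\qquad 1\le i\le d.
\]
The principal curvatures at the pole are $a_n/a_i^2$. So the linear part of $\mathcal B$ acts on $(q_i,p_i)$ by
\[
\begin{pmatrix}1&a_n\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\-2a_n/a_i^2&1\end{pmatrix}
\begin{pmatrix}1&a_n\\0&1\end{pmatrix}.
\]
This matrix has trace $2-4a_n^2/a_i^2$, hence rotation angle $\pm2\arcsin(a_n/a_i)$.

Put $(q,p)=\delta(\hat q,\hat p)$. In the new variables, $\mathcal B$ and the functions $\delta^{-2}F_i$ extend smoothly to $\delta=0$. There, the set on which all $d$ functions equal $1$ is a regular torus, a product of ellipses. Near it, the Arnold--Liouville construction \cite[\S\S49--50]{Arn} gives action--angle variables $(\hat J,\varphi)$, smooth in $(\delta,a)$. The numbers $2\pi\hat J_i$ are the periods of $\hat p\cdot d\hat q$. The map $\mathcal B$ preserves the actions and commutes with their flows. It is therefore a translation $\varphi\mapsto\varphi+\omega(\hat J,\delta,a)$. For $\delta>0$ this gives (i). It also gives (ii), since $\Theta\cdot dX-p\cdot dq$ is exact. The periods of $d\sS$ are $2\pi J_i$, where $J=\delta^2\hat J$.

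At fixed $a$ and $\delta$, the first variation of length in the variables $(\varphi,J)$ is, by (i),
\[
d\ell=\Theta(\varphi+\omega)\cdot d\big(X(\varphi+\omega)\big)-\Theta(\varphi)\cdot dX(\varphi).
\]
Its $\varphi$-components show that $\sS(\varphi)+\ell(\varphi)-\sS(\varphi+\omega)$ is independent of $\varphi$. Its value is
\[
2\pi J_n:=[\ell]-J\cdot\omega .
\]
The $J$-components, averaged over $\varphi$, give $d[\ell]=J\cdot d\omega$. Hence $2\pi\,dJ_n=-\omega\cdot dJ$.

At $\delta=0$ we have $\ell=2a_n$ and $J_n=a_n/\pi$. So, for small $\delta$, the equation $\hat I=K(\hat J,J_n)$ determines the scalar $K$ and the vector $\hat J$ as smooth functions of $(\hat I,\delta,a)$, for $\hat I$ in a cone. They are homogeneous in $\hat I$, of degrees one and zero. For $\delta>0$ put
\[
I=(\delta^2\hat I_1,\dots,\delta^2\hat I_d,\hat I_n)=(KJ,KJ_n).
\]
Then (iii) holds. Also $(\omega,2\pi)\cdot dI=[\ell]\,dK$, which is the formula in (iv).

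The vector $(\omega,2\pi)/[\ell]$ is smooth in $(\hat I,\delta,a)$. At $\delta=0$ it equals
\[
a_n^{-1}\big(\pm\arcsin(a_n/a_1),\dots,\pm\arcsin(a_n/a_d),\pi\big),
\]
whose derivative in $a$ is invertible. Fix a small $\delta>0$, and then take $\mathcal C$ and $B$ small enough.
\end{proof}

\subsection{Quasimodes for the clamped problem}
Let $I\in\mathcal C\cap\Z^n$ and $h=1/K$. Consider a smooth function $\Phi(x,\varphi)$, defined for $x\in\Gamma$ near $X(\varphi)$. We call it \emph{admissible} if
\[
\Phi=0\ \text{ and }\ d_x\Phi=\xi(\varphi)\ \text{ at }x=X(\varphi),\qquad \im\Phi\ge c|x-X(\varphi)|^2 .
\]
Let $\chi$ be a cutoff with small support, equal to $1$ near $0$. Put
\[
\cI_\Phi(\alpha)(x)=\int_{\T^d}e^{i(\sS(\varphi)+\Phi(x,\varphi))/h}\alpha(x,\varphi)\chi(x-X(\varphi))\,d\varphi .
\]
Terms in which $\chi$ is differentiated are exponentially small. The sign $\sim$ below means that, for every $N$, each sufficiently long partial sum has error $O(h^N)$ in $C^N$.

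\begin{lemma}\label{red}
Let $\Phi$ and $\Phi_0$ be admissible, and let $\alpha$ be smooth. There are differential operators $L_l$ on $\T^d$, independent of $h$, such that
\[
\cI_\Phi(\alpha b)\sim\sum_{l\ge0}h^l\,\cI_{\Phi_0}(L_lb),\qquad b\in C^\infty(\T^d).
\]
The operator $L_0$ is multiplication by $e^{p(\varphi)}\alpha(X(\varphi),\varphi)$. Here $p\in C^\infty(\T^d)$ does not depend on $\alpha$, and $p=0$ if $\Phi=\Phi_0$. If the data are smooth in $(I/|I|,a)$, then so are $p$ and the coefficients of $L_l$, which are defined for nonintegral $I$ as well. The errors are uniform in these parameters and for $b$ in bounded sets.
\end{lemma}
\begin{proof}
Use $x_1,\dots,x_d$ as coordinates on the lower half of $\Gamma$, and regard $\xi$ as a covector. Write $v=x-X(\varphi)$ and $\Phi=\xi\cdot v+\frac12v\cdot Qv+O(|v|^3)$, where $Q$ is symmetric and $\im Q>0$. With primes denoting derivatives in $\varphi$,
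\begin{equation}\label{Z}
\nabla_\varphi(\sS+\Phi)=Z^Tv+O(|v|^2),\qquad Z=\xi'-QX'.
\end{equation}
The matrix $Z$ is invertible. Indeed, let $Zu=0$ with $u\in\mathbb C^d$. The matrix $X'^T\xi'$ is real and symmetric, because $\xi\cdot dX$ is closed. So $\overline{X'u}\cdot QX'u=\overline{X'u}\cdot\xi'u$ is real. This forces $X'u=0$, then $\xi'u=0$, and then $u=0$ by Lemma \ref{tori}(ii).

Consequently $v=\Xi\,\nabla_\varphi(\sS+\Phi)$ near $v=0$, with a smooth matrix $\Xi$. Write $\alpha=\alpha|_{v=0}+v\cdot\alpha_1$. Integration by parts gives, up to exponentially small terms,
\[
\cI_\Phi(\alpha b)=\cI_\Phi(\alpha|_{v=0}\,b)+ih\,\cI_\Phi\big(\operatorname{div}_\varphi(\Xi^T\alpha_1b)\big).
\]
Iteration proves the lemma when $\Phi_0=\Phi$. If $\alpha=O(|v|^2)$, then $\alpha_1$ vanishes at $v=0$. In that case $L_0=0$, and $L_1$ is a multiplication operator.

In general, the phases $\Phi^s=\Phi_0+s(\Phi-\Phi_0)$, $0\le s\le1$, are admissible, and $\Phi-\Phi_0=O(|v|^2)$. By what we just proved, for amplitudes $b^s(\varphi)$,
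\[
\frac d{ds}\cI_{\Phi^s}(b^s)\sim\cI_{\Phi^s}\Big(\partial_sb^s+c^sb^s+\sum_{l\ge1}h^lL^s_lb^s\Big),
\]
with smooth functions $c^s$ and differential operators $L_l^s$. We make the last amplitude vanish, order by order in $h$, with $b^1=b$. Each step is a scalar linear equation in $s$. The resulting $b^0$ is a series of differential operators applied to $b$, with leading term $e^pb$, where $p=\int_0^1c^s\,ds$. Truncating and integrating in $s$ gives $\cI_\Phi(b)\sim\cI_{\Phi_0}(b^0)$. Composing the two expansions proves the lemma. All the coefficients were obtained from the data by smooth operations that do not involve $h$.
\end{proof}

We call $(I,a)$ \emph{$\epsilon$-Diophantine} if $|1-e^{iq\cdot\omega}|\ge\epsilon|q|^{-n}$ for all $q\in\Z^d\setminus\{0\}$.

\begin{lemma}\label{quasi}
Let $\epsilon>0$ and $N\ge1$. For all large $I\in\mathcal C\cap\Z^n$ there are real functions $k_I$ on $B$ such that $\|k_I-K(I,\cdot)\|_{C^1(B)}\le C$ and, on $\Omega_a$,
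\[
\dist\big(k_I(a)^4+k_I(a)^2,\ \spec A\big)\le C|I|^{-N}\qquad\text{if $(I,a)$ is $\epsilon$-Diophantine.}
\]
The constant $C$ does not depend on $I$ or $a$.
\end{lemma}
\begin{proof}
Let $k=h^{-1}+\kappa$, where $\kappa$ is a bounded complex number to be chosen. Put $\tilde k=\sqrt{k^2+1}=k+O(h)$ and $\lambda=k^4+k^2$. Then
\[
\Delta^2-\Delta-\lambda=(\Delta+k^2)(\Delta-\tilde k^2).
\]
Fix an integer $N'\ge N+d+8$.

\smallskip\noindent\textbf{Step 1.} \emph{Two families of waves.}
For the first factor we use the complex source beams of Deschamps \cite{Des}. For $x=X+t\Theta+v$, with $v\perp\Theta$ small and $t$ bounded, put
\[
R(x,\varphi)=(t-i)\sqrt{1+|v|^2/(t-i)^2}.
\]
Then $R^2=(x-X-i\Theta)\cdot(x-X-i\Theta)$, so $\nabla R\cdot\nabla R=1$ and $\Delta R=d/R$. On the chord, $R+i=t$ and $\nabla R=\Theta$. Near it, $\im(R+i)\ge c|v|^2$. Also $\im R<0$, so $\log R$ is smooth. Take a sufficiently long partial sum of the Hankel series for the radial Helmholtz equation,
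\[
G=e^{ik(R+i)}R^{-d/2}\big(1+c_1(kR)^{-1}+c_2(kR)^{-2}+\cdots\big),
\]
and cut it off to a thin tube around the chord. Then $(\Delta+k^2)G=O(h^{N'})$ in $C^4(\overline{\Omega_a})$.

For the second factor, let $\bn$ be the outward normal at $X(\varphi)$. Put $\sigma=\sqrt{1+|\xi|^2}$ and $\rho=\sqrt{1-|\xi|^2}$, so that $\Theta=\xi-\rho\bn$. Set
\[
\Phi_0=(\xi-i\sigma\bn)\cdot(x-X),\qquad H=e^{i\tilde k\Phi_0}.
\]
Then $\Delta H=\tilde k^2H$. By uniform convexity, $\im\Phi_0\ge c|x-X|^2$ on $\overline{\Omega_a}$. We look for a quasimode of the form
\[
u=u_0+u_0\circ r,\qquad u_0=\int_{\T^d}e^{i\sS/h}\big(b(\varphi)G+\tilde b(\varphi)H\big)\,d\varphi .
\]

\smallskip\noindent\textbf{Step 2.} \emph{The boundary conditions.}
By symmetry it suffices to consider the lower half of $\Gamma$. Write $b^-(\varphi)=b(\varphi-\omega)$, and likewise for other functions. Up to exponentially small terms, three integrals contribute there. The departing beams have the phase $R(x,\varphi)+i$, and the waves $H$ have the phase $\Phi_0$. In the mirrored beams we replace $\varphi$ by $\varphi-\omega$ and use Lemma \ref{tori}(iii). They then have the phase
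\[
R(rx,\varphi-\omega)+i-\ell^-(\varphi),
\]
and their amplitude contains the factor $e^{i\kappa\ell^-}b^-$. All three phases are admissible, by Lemma \ref{tori}(i) and because the chords are transversal to $\Gamma$.

Expand the amplitudes in $h$, and apply Lemma \ref{red} to $u$ and to $h\partial_{\bn}u$. Both vanish to all orders provided that
\begin{equation}\label{bc}
\begin{aligned}
e^{p_1}b+e^{p_2+i\kappa\ell^-}b^-+\tilde b&=h\mathcal R_1,\\
-i\rho\,e^{p_1}b+i\rho\,e^{p_2+i\kappa\ell^-}b^-+\sigma\tilde b&=h\mathcal R_2 .
\end{aligned}
\end{equation}
Here $p_1,p_2\in C^\infty(\T^d)$ include the logarithms of $R^{-d/2}$. Each $\mathcal R_i$ is a formal power series in $h$. Its terms are differential operators, with coefficients entire in $\kappa$, applied to $b$, $b^-$ and $\tilde b$. Subtracting the second equation from $\sigma$ times the first, we may replace the second by
\begin{equation}\label{transport}
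b-e^{p+i\kappa\ell^-}b^-=h\mathcal R_3,\qquad p=p_2-p_1+i\pi-2i\arctan(\rho/\sigma),
\end{equation}
where $\mathcal R_3$ has the same form.

We seek series $b=\sum h^lb_l$, $\tilde b=\sum h^l\tilde b_l$ and $\kappa=\sum h^l\kappa_l$. Write $b_0=e^{\psi_0}$, and $b_l=b_0\psi_l$ for $l\ge1$. Equation \eqref{transport} holds if
\begin{equation}\label{cohom}
\psi_l-\psi_l^-=g_l+i\kappa_l\ell^-,\qquad l\ge0,
\end{equation}
where $g_0=p$, and each later $g_l$ is a smooth expression in the terms of order less than $l$. Choose $\kappa_l=i[g_l]/[\ell]$, so that the right-hand side has mean zero. Define $\psi_l$ by applying to the right-hand side the Fourier multiplier
\[
\frac{\chi_1\big(\epsilon^{-1}|q|^n|1-e^{-iq\cdot\omega}|\big)}{1-e^{-iq\cdot\omega}},\qquad q\in\Z^d\setminus\{0\},
\]
where $\chi_1$ is smooth, vanishes near $0$, and equals $1$ on $[1,\infty)$. Then define $\tilde b_l$ by the first equation of \eqref{bc}.

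Every $\omega$-derivative of the multiplier grows at most polynomially in $q$. The recursion therefore defines $b_l$, $\tilde b_l$ and $\kappa_l$ as smooth functions of $(I/|I|,a)$ on the whole parameter set, with bounded derivatives. When $(I,a)$ is $\epsilon$-Diophantine, all the cutoffs equal $1$, and \eqref{cohom} holds. In that case \eqref{bc} also gives
\begin{equation}\label{nonzero}
|\tilde b_0|=\Big|\frac{2i\rho}{\sigma-i\rho}\,e^{p_1+\psi_0}\Big|\ge c .
\end{equation}
Truncate the three series at a high order, and put $k_I=\re k$. Then $k_I-K$ is bounded in $C^1(B)$.

From now on let $(I,a)$ be $\epsilon$-Diophantine. The Cauchy data of $u$ are $O(h^{N'})$ in $C^4(\Gamma)$. Subtracting a function with the same Cauchy data and $H^4$ norm $O(h^{N'})$, we obtain
\[
\tilde u\in\dom A,\qquad \|(A-\lambda)\tilde u\|\le Ch^{N'-4}.
\]

\smallskip\noindent\textbf{Step 3.} \emph{The quasimode is not too small.}
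On the lower half of $\Gamma$,
\[
\frac{(\Delta+k^2)u}{2k^2+1}=\int_{\T^d}e^{i\sS/h}\,\tilde b\,H\,d\varphi+O(h^{N'}).
\]
Pair this with $\chi(x-X(0))e^{i\Phi_0(x,0)/h}$. We get an integral in $2d$ variables with the phase
\[
\sS(\varphi)+\Phi_0(x,\varphi)-\overline{\Phi_0(x,0)},
\]
whose imaginary part is nonnegative. At a critical point where the phase is real, $x=X(\varphi)=X(0)$ and $\xi(\varphi)=\xi(0)$. By Lemma \ref{tori}(ii), the only such point is $(X(0),0)$. In the notation of \eqref{Z} for $\Phi_0$, a null vector $(\dot x,\dot\varphi)$ of the Hessian there satisfies
\[
\dot x=X'\dot\varphi,\qquad \xi'\dot\varphi=\overline Q\dot x .
\]
Thus $\overline Z\dot\varphi=0$, and the Hessian is nondegenerate. By stationary phase for complex phases \cite[Thms.~7.7.1 and 7.7.5]{Hor} and \eqref{nonzero}, the integral has modulus at least $ch^d$ for small $h$.

The trace theorem and elliptic regularity now give
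\[
ch^d\le\|\tilde u\|_{H^4}\le C\|A\tilde u\|\le Ch^{-4}\|\tilde u\|+Ch^{N'-4}.
\]
Hence $\|\tilde u\|\ge ch^{d+4}$. As $A$ is self-adjoint, $\dist(\lambda,\spec A)\le Ch^N$. In particular $\im\lambda=O(h^N)$. But $\im\lambda=(4h^{-3}+O(h^{-2}))\im k$, so $\im k=O(h^{N+3})$. Replacing $k$ by $k_I$ thus changes $\lambda$ by $O(h^N)$. Since $h$ is comparable to $1/|I|$, the lemma follows.
\end{proof}

\subsection{Averaging over the semi-axes}

\begin{proof}[Proof of Proposition \ref{ell}]
Fix $\epsilon>0$, and apply Lemma \ref{quasi} with $N>4\theta$.

By Lemma \ref{tori}(iv), the map $a\mapsto(\omega,[\ell])$ is bi-Lipschitz on $B$, uniformly in $I$. In a bounded set, the vectors $\omega$ with $|1-e^{iq\cdot\omega}|<\epsilon|q|^{-n}$ have measure at most $C\epsilon|q|^{-n}$. This is summable over $\Z^{n-1}\setminus\{0\}$. Hence, for each $I$,
\begin{equation}\label{bad}
\big|\{a\in B:(I,a)\text{ is not $\epsilon$-Diophantine}\}\big|\le C_0\epsilon ,
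\end{equation}
where $C_0$ does not depend on $\epsilon$ or $I$. The other constants below may depend on $\epsilon$.

For $I\ne I'$, let $e$ be the unit vector in the direction of $M(I-I')$. By Lemma \ref{tori}(iv), the convexity of $\mathcal C$, and Lemma \ref{quasi},
\[
e\cdot\nabla_a(k_I-k_{I'})\ge\tfrac12\|M^{-1}\|^{-1}|I-I'|-C\qquad\text{on }B.
\]
Choose an integer $n_0$ so large that the right-hand side is at least $c|I-I'|$ for distinct $I,I'\in n_0\Z^n$. For such pairs, Fubini's theorem gives
\begin{equation}\label{trans}
\big|\{a\in B:|k_I(a)-k_{I'}(a)|\le\varrho\}\big|\le\frac{C\varrho}{|I-I'|},\qquad\varrho>0.
\end{equation}

For a large integer $T$, put
\[
\varrho=T^{-3-4\theta},\qquad \cJ=\{I\in\mathcal C\cap n_0\Z^n:T\le|I|\le2T\}.
\]
The cardinality of $\cJ$ is comparable to $T^n$. Let $\cJ(a)$ be the set of $I\in\cJ$ for which $(I,a)$ is $\epsilon$-Diophantine. Let $\mathcal P(a)$ be the number of pairs $(I,I')\in\cJ^2$ with $|k_I(a)-k_{I'}(a)|\le\varrho$. Since $n\ge2$, \eqref{trans} gives
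\[
\int_B\mathcal P(a)\,da\le C(T^n+\varrho T^{2n-1}).
\]
By \eqref{bad} and Markov's inequality, there is a set $B_T\subset B$ with $|B\setminus B_T|\le(2C_0+1)\epsilon$ on which
\[
\#\cJ(a)\ge\tfrac12\#\cJ,\qquad \mathcal P(a)\le C(T^n+\varrho T^{2n-1}).
\]

Let $a\in B_T$, and partition $\R$ into intervals of length $\varrho$. By the Cauchy--Schwarz inequality, the numbers $k_I(a)$ with $I\in\cJ(a)$ occupy at least
\[
\frac{(\#\cJ(a))^2}{\mathcal P(a)}\ge c\min\{T^n,T^{4+4\theta}\}
\]
of these intervals. Keep one number from every $n_1$-th occupied interval, where $n_1$ is a large constant. The corresponding values $k_I^4+k_I^2$ lie in $[cT^4,CT^4]$, and their mutual distances are at least $c(n_1-1)T^{-4\theta}$. By Lemma \ref{quasi}, each is within $o(T^{-4\theta})$ of an eigenvalue. These eigenvalues lie in a bounded number of dyadic intervals. For $n_1$ large, it follows that some $\Lambda$ comparable to $T^4$ satisfies
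\[
N_\theta(\Lambda)\ge c\min\{\Lambda^{n/4},\Lambda^{1+\theta}\}.
\]
The conclusion thus holds for every $a$ that belongs to infinitely many sets $B_T$. These points have measure at least $|B|-(2C_0+1)\epsilon$, and $\epsilon$ is arbitrary.
\end{proof}

\subsection{End of the proof}
(a) Let $\theta>\theta_*$. If $\theta>1-\beta$, then \eqref{suff} applies with no condition on $\Omega$. Otherwise $\theta>(n-2j)/8$, and Lemma \ref{count} gives
\[
\Sigma_\theta\le C\sum_\Lambda\Lambda^{(n-2j)/4-2\theta}<\infty .
\]
So \eqref{suff} applies again. If $n<2j$, use Lemma \ref{count} and Theorem \ref{crit}(d) with $\alpha=(2j-n)/4$.

(b) Almost every ellipsoid satisfies the conclusion of Proposition \ref{ell} for all rational $\theta\ge0$. For each such $\theta$, infinitely many terms of $\Sigma_\theta$ are then at least
\[
c\min\{\Lambda^{(n-2j)/4-2\theta},\ \Lambda^{1-\beta-\theta}\}.
\]
Hence $\Sigma_\theta=\infty$ for rational $\theta\in(0,\theta_*)$. Theorem \ref{crit}(a) excludes these losses, and therefore all losses below $\theta_*$. If $n\ge2j$, the same bound gives $\Sigma_0=\infty$, and Theorem \ref{crit}(b) applies. If $n<2j$, then $n\le3$, so $N_0(\Lambda)\ge c\Lambda^{n/4}$ infinitely often. This is incompatible with $N_0(\Lambda)=O(\Lambda^{\beta-\alpha})$ when $\alpha>(2j-n)/4$. Theorem \ref{crit}(d) completes the proof.\qed

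\appendix
\section{Well-posedness via semigroup theory}\label{app}

The following is the auxiliary oscillator construction (compare \cite{FS}), with the unbounded coupling $D$.

\begin{lemma}
For every realization, $-i\cL$ generates a contraction semigroup. If $w$ is real, then $\cL$ is self-adjoint.
\end{lemma}
\begin{proof}
For $U=(y,z)\in\dom\cL$, the two coupling terms in $\langle\cL U,U\rangle$ are complex conjugates. Hence
\[
\im\langle\cL U,U\rangle=\int\im w\,\|z\|^2d\nu\le0 .
\]
For $\tau>0$ we have $|m(i\tau)|\le f(0)/\tau$. So $\re\langle T(i\tau)y,y\rangle\ge\frac12\|A^{1/2}y\|^2$ for large $\tau$. By the Lax--Milgram theorem and \eqref{schur}, $\cL-i\tau$ is onto. Thus $-i\cL$ is $m$-dissipative, hence densely defined, and the Lumer--Phillips theorem applies. If $w$ is real, then $\cL$ is symmetric, and the same argument shows that $\cL+i\tau$ is onto.
\end{proof}

Given a past $y_0$, take the initial state
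\begin{equation}\label{z0}
y(0)=y_0(0),\qquad z(0)=-i\int_0^\infty e^{-iws}Dy_0(s)\,ds,
\end{equation}
whenever the integral converges in $L^2(\nu;L^2(\Omega))$. This covers the zero past and the pasts of Theorem \ref{crit}(c). Along a classical orbit, the second equation of $iU_t=\cL U$ gives
\[
z(t)=-i\int_0^\infty e^{-iws}Dy(t-s)\,ds .
\]
The first equation then becomes $iy_t=Ay-i\int_0^\infty f(s)D^*Dy(t-s)\,ds$, which is \eqref{eq}. For a general orbit we have $\int_0^tU\in\dom\cL$, and the same identities hold after integration in time.

For the zero past, \eqref{schur} gives
\[
\int_0^\infty e^{-\tau t}S(t)\phi\,dt=-i\,T(i\tau)^{-1}\phi,\qquad m(i\tau)=i\int_0^\infty e^{-\tau s}f(s)\,ds,
\]
for large $\tau$. By uniqueness of the Laplace transform, $S(t)$ does not depend on the realization. For the same reason, it agrees with the solution constructed in \cite{CJG} for the kernels considered there.

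\end{document}
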